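# Removing the sign problem from the pseudo-marginal Metropolis–Hastings kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Metropolis–Hastings kernel remains correct when the target density is replaced by a nonnegative unbiased estimate. Many available unbiased estimates can be negative, and Jacob and Thiery proved that no general procedure makes them nonnegative while preserving their mean. We show that exact sampling is nevertheless possible. If the relative errors satisfy a moment bound, whose value need not be known, one can construct nonnegative estimates that are unbiased up to a factor common to all states. We then determine which moment conditions suffice. For a moment function $\Psi$, such a construction exists if and only if $\Psi$ is superlinear. When $\Psi(x)/x^2$ is nondecreasing, bounded expected cost and bounded relative variance can be achieved together if and only if $\int^\infty\Psi^{-1/2}<\infty$. For unbiased estimates of the log-density, a construction exists if and only if $\Psi$ grows at least exponentially. This gives an exact penalty method for sub-Gaussian noise of unknown law and scale.

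## 1 Introduction

Suppose that samples are required from a probability distribution $\pi(\mathrm dz)\propto\varpi(z)\nu(\mathrm dz)$ on $(\mathsf Z,\mathscr Z)$. Here $\nu$ is a probability distribution that is easy to simulate, and $\varpi>0$ can only be estimated. Andrieu, Lee and Livingstone (2020) describe a Metropolis–Hastings (MH) kernel by a triple $(\mu,\phi,a)$: a distribution $\mu$ with marginal $\pi$, an involution and an acceptance function. Once $\mu$ has been found, correctness is automatic.

Two of their applications concern noisy evaluations of $\varpi$, and each needs special structure for $\mu$ to exist. The pseudo-marginal kernels, including those with stopping times, use the estimate as a density, so it must be nonnegative. The penalty method needs a noise distribution with an exact symmetry, such as a suitably shifted Gaussian of known variance.

Neither structure is typical. Removing the bias of an approximation, or exponentiating a noisy energy without bias, usually produces an estimate that can be negative. The candidate for $\mu$ is then a signed measure. This is the sign problem, and the theorem of Jacob and Thiery (2015) is often taken to mean that it cannot be repaired without almost sure bounds on the noise. The purpose of this paper is to decide when it can be repaired.

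### 1.1 Contributions

Let $Y_z$ be a real random variable with mean $\varpi(z)$, which can be simulated at any $z$. We look for an algorithm that returns $W_z\ge0$ with
$$\mathbb E W_z=C\varpi(z),$$
where $C$ may depend on the unknown noise distributions but not on $z$. We call such an algorithm a *rectifier*. Since $C$ cancels from the acceptance ratio, a rectifier gives a reversible MH kernel whose invariant distribution has marginal exactly $\pi$.

Our assumption has the form $\operatorname{ess\,sup}_z\mathbb E\Psi(Y_z/\varpi(z))<\infty$. The algorithm is told $\Psi$, but not the value of the supremum.

1. A rectifier exists if and only if $\Psi(x)/|x|\to\infty$ (Theorem 2). In particular, any moment of order $p>1$ suffices.
2. For even $\Psi$ with $\Psi(x)/x^2$ nondecreasing, a rectifier with bounded expected cost and bounded relative variance exists if and only if $\int_1^\infty\Psi^{-1/2}<\infty$ (Theorem 3). Moments of order $p>2$ suffice, and second moments do not.
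3. For $p>2$ the algorithm is exact for every batch size. Once the batch size is a large enough multiple of the squared relative error, its cost and second moment are within a factor arbitrarily close to one of those of the signed estimate (Proposition 2).
4. If it is $\log\varpi$ that is estimated without bias, a rectifier exists if and only if $\Psi$ grows at least exponentially (Theorem 4).

It also follows that biased approximations converging uniformly at an unknown polynomial rate can be made exact (Corollary 1). All the positive results come from one construction, Theorem 1. Its unusual feature is that, to estimate $\varpi(z)$, it occasionally examines the noise at unrelated points. This is unavoidable (Remark 2).

Cost is measured by the number of noisy evaluations. We have not optimized numerical constants, which are large, and we make no claim about performance in particular applications.

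### 1.2 Signed estimates in the literature

The pseudo-marginal method is due to Beaumont (2003) and Andrieu and Roberts (2009), and the penalty method to Ceperley and Dewing (1999). Signed estimates arise from series expansions (Bhanot and Kennedy, 1985; Beskos et al., 2006) and from random truncation (McLeish, 2011; Rhee and Glynn, 2015).

The usual response is to run the chain with $|Y_z|$ and weight averages by the sign (Lin, Liu and Sloan, 2000; Lyne et al., 2015; Quiroz et al., 2021; Lu, Lee and Nicholls, 2026). This estimates integrals consistently, but the chain does not sample $\pi$. Bernoulli factories give exact kernels when suitable almost sure bounds are known (Keane and O'Brien, 1994; Vats et al., 2022). For recent work on noisy energies see Sanderski, Gentinetta and Carleo (2026), and for high-accuracy approximate sampling with stochastic queries see Chen et al. (2026).

Two works are closest to ours. Jacob and Thiery (2015, Lemma 2.1) show that no algorithm turns i.i.d. variables of arbitrary law and positive mean into a nonnegative variable with the same mean. Our impossibility proofs build on their perturbation argument. Fearnhead et al. (2010) use Wald's identity to make finitely many particle weights positive, up to a common factor. That factor depends on the set of particles, whereas an MH kernel needs one factor for the whole state space.

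We also use the ladder identities of Sparre Andersen and Spitzer (Feller, 1971, Chapter XII), Poisson product estimators, and the remark of Jacob and Thiery that random truncation of an increasing sequence preserves nonnegativity. Lemma 2 adapts the argument of Nacu and Peres (2005, Proposition 10). Koskela et al. (2025) give a related bounded estimator.

### 1.3 Notation and definitions

- Throughout, $\varpi>0$ and $\nu(\varpi)<\infty$. Essential suprema and statements about almost every $z$ refer to $\nu$.
- A *noise family* is a Markov kernel $Q$ from $\mathsf Z$ to $\mathbb R$ such that $Y_z\sim Q_z$ is integrable with mean $\varpi(z)$, for almost every $z$.
- An *algorithm* receives an input $z$. It may use its own random numbers, simulate $\nu$, and request independent draws from $Q_{z'}$ at points $z'$ that it chooses adaptively and measurably. It has no other access to $Q$ or $\varpi$. Its output is $W_z$ and its number of draws is $N_z$.
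- We write $a\wedge b$ and $a\vee b$ for minimum and maximum, $\|\cdot\|_p$ for the $L^p$ norm, and $\boldsymbol\delta_x$ for a point mass.
- The letter $c$ denotes an absolute constant and $c_p$ a constant depending only on $p$. Their values may change between occurrences.

## 2 Motivating example

Fix $z$ and let $S_n$ be the sum of $n$ independent draws from $Q_z$. A natural way to obtain a positive number is to wait until the sum is positive. Put
$$\tau_z=\inf\{n\ge1:S_n>0\},\qquad H_z=S_{\tau_z},\qquad t(z)=\sum_{n\ge1}\frac{\mathbb P_z(S_n\le0)}n .$$
The resulting bias is described by classical identities.

**Lemma 1.** We have $\mathbb E\tau_z=e^{t(z)}<\infty$, $\ \mathbb EH_z=e^{t(z)}\varpi(z)$ and $\mathbb EH_z^2\le e^{t(z)}\,\mathbb EY_z^2$.

If $\mathsf Z$ is finite, run an independent walk at every state and return
$$W_z=H_z\prod_{y\ne z}\tau_y .$$
Then $W_z>0$ and $\mathbb EW_z=C\varpi(z)$ with $C=\prod_ye^{t(y)}$. The bias is still present, but it is now the same everywhere.

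On an infinite space the product is unavailable. We need another nonnegative estimate of a constant multiple of $e^{-t(z)}$, and we obtain it in three steps.

1. Given upper bounds on pieces of the series $t(z)$, estimate $Ke^{-t(z)}$, where $K$ depends only on the bounds.
2. Arrange that the estimate increases pathwise when a bound is raised, even if the bound was wrong.
3. Learn the bounds from an infinite survey of the state space that does not involve $z$. By monotonicity, the survey can be truncated at random without introducing bias or a negative sign.

## 3 General scenario

**Definition 1 (Rectifier).** An algorithm is a *rectifier* for a class $\mathcal Q$ of noise families if, for each $Q\in\mathcal Q$, there is $C=C(Q)\in(0,\infty)$ such that for almost every $z$ the algorithm stops almost surely, $W_z\ge0$ and $\mathbb EW_z=C\varpi(z)$. It is *efficient* if, in addition, for each $Q\in\mathcal Q$,
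$$\operatorname*{ess\,sup}_z\mathbb EN_z<\infty,\qquad v:=\operatorname*{ess\,sup}_z\frac{\mathbb EW_z^2}{(\mathbb EW_z)^2}<\infty .$$

Let $Q^+_z$ be the law of $W_z$, and let $q(z,\cdot)$ be a proposal density with respect to $\nu$. For $\xi=(z,w,z',w')$ take
$$\mu(\mathrm d\xi)\propto w\,q(z,z')\,\nu(\mathrm dz)Q^+_z(\mathrm dw)\,\nu(\mathrm dz')Q^+_{z'}(\mathrm dw'),\qquad \phi(\xi)=(z',w',z,w),\qquad a(r)=1\wedge r .$$
The corresponding kernel $\tilde P$ moves from $(z,w)$ to a proposed $(z',w')$ with probability
$$1\wedge\frac{w'q(z',z)}{w\,q(z,z')}.$$
Let $P$ be the ideal MH kernel with the same proposal, and let $\operatorname{var}(f,\cdot)\in[0,\infty]$ denote the asymptotic variance of stationary ergodic averages.

**Proposition 1.** For any rectifier, $\tilde P$ is reversible for the probability distribution $\tilde\pi(\mathrm dz,\mathrm dw)\propto w\,\nu(\mathrm dz)Q_z^+(\mathrm dw)$, whose first marginal is $\pi$. If $v<\infty$, then for $f\in L^2(\pi)$ with $\pi(f)=0$,
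$$\operatorname{var}(f,\tilde P)+\pi(f^2)\le2v\,\{\operatorname{var}(f,P)+\pi(f^2)\}.$$

This only explains why Definition 1 is the relevant one. The inequality is a variant of Sherlock (2024, Theorem 1); see also Deligiannidis and Lee (2018). Proofs of the positive results are in Appendix A, and those of the impossibility results are in Appendix B.

### 3.1 An abstract result

Choose $\varepsilon\in(0,1]$, integers $0=m_0<m_1<\cdots$ and numbers $\delta_j>0$ such that
$$\sum_{j\ge1}\sqrt{m_j\delta_j}\le\varepsilon. \tag{1}$$
These are the only parameters of the algorithm. Split the series $t(z)$ along the blocks $B_j=\{m_{j-1}+1,\dots,m_j\}$:
$$t_j(z)=\sum_{n\in B_j}\frac{\mathbb P_z(S_n\le0)}n,\qquad \bar t_j=\operatorname*{ess\,sup}_z t_j(z).$$
The number $\delta_j$ serves as a first guess at an upper bound for $\bar t_j$.

**Theorem 1.** Let $Q$ satisfy $\sum_j\bar t_j<\infty$. Algorithm 1 below returns $W_z\ge0$, and the following hold for almost every $z$.

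(a) $\mathbb EW_z=C\varpi(z)$ for a constant $C\in[1,\infty)$, and $\mathbb EN_z\le e^{t(z)}+c\varepsilon$.

(b) If $\bar t_j\le\delta_j$ for all but finitely many $j$, then $\mathbb EW_z^2\le D\,\mathbb EY_z^2$ for a finite $D$ that does not depend on $z$.

(c) If $\bar t_j\le\delta_j$ for all $j$, then $\mathbb EN_z\le1+c\varepsilon$ and one can take $D=1+c\varepsilon$.

Thus correctness does not depend on any of the guesses being right.

### 3.2 The construction

The first ingredient is a bounded variable whose mean is affine in $t_j(z)$ when a guessed bound $b$ is valid.

**Lemma 2.** For each $j\ge1$ and $b>0$ there is a procedure, drawing only from $Q_z$, that returns $G\in[1,2]$ whatever $Q_z$ may be, and satisfies
$$\mathbb EG=\frac74-\frac{t_j(z)}{5b}\qquad\text{whenever }t_j(z)\le b .$$
Its number of draws $T$ is determined by its own random numbers before any draw is made, and $\mathbb E\sqrt T\le(2+\sqrt2)\sqrt{m_j/b}$.

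For $l\ge0$ put $b_{j,l}=2^l\delta_j$. Let $A_{j,l}\sim\operatorname{Poisson}(5b_{j,l})$, and let $G_{j,l,r}$, $r\ge1$, be outputs of Lemma 2 with $b=b_{j,l}$, all independent. For a sequence $\lambda=(\lambda_j)$ of nonnegative integers, define
$$\beta(\lambda)=\sum_jb_{j,\lambda_j},\qquad\gamma(\lambda)=\sum_j\sqrt{m_jb_{j,\lambda_j}},\qquad K(\lambda)=\exp\Big\{\tfrac{35}4\beta(\lambda)-5\beta(0)\Big\}\ge1,$$
and
$$F(\lambda)=\prod_{j\ge1}\Big[\,2^{\sum_{l<\lambda_j}A_{j,l}}\prod_{r=1}^{A_{j,\lambda_j}}G_{j,\lambda_j,r}\Big]. \tag{2}$$
When a guess is abandoned, (2) replaces each of its factors by the largest possible value, 2. This erases their dependence on $z$ and can only increase the product.

Let $A(\lambda)=\sum_j\sum_{l\le\lambda_j}A_{j,l}$. Let $T(\lambda)$ be the total number of draws needed for the variables $G_{j,l,r}$ with $l\le\lambda_j$ and $r\le A_{j,l}$.

**Lemma 3.** On $\{\lambda:\beta(\lambda)<\infty\}$, the function $F$ is coordinatewise nondecreasing. For each such $\lambda$, $A(\lambda)<\infty$ almost surely and $1\le F(\lambda)\le2^{A(\lambda)}$. Moreover:

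(a) if $t_j(z)\le b_{j,\lambda_j}$ for all $j$, then $\mathbb EF(\lambda)=K(\lambda)e^{-t(z)}$;

(b) $\mathbb E\sqrt{T(\lambda)}\le60\gamma(\lambda)$ and $\mathbb E\big[4^{A(\lambda)}\sqrt{1+T(\lambda)}\big]\le e^{30\beta(\lambda)}\{1+240\gamma(\lambda)\}$.

The *survey* starts from $\lambda^{(0)}=0$. At step $i\ge1$ it draws $Z_i\sim\nu$ and simulates $\lceil i^5/\varepsilon\rceil$ independent walks of length $i$ with increments from $Q_{Z_i}$. For each $j$ with $m_j\le i$ it computes
$$u_{i,j}=\Big(\text{average over the walks of }\sum_{n\in B_j}\frac{\mathbb I\{S_n\le0\}}n\Big)-\frac1i .$$
It then sets $\lambda^{(i)}_j$ to be the least $l\ge\lambda_j^{(i-1)}$ with $b_{j,l}\ge u_{i,j}$. The other coordinates are unchanged. Let $R$ be the supremum of the steps at which a change occurs, with $R=0$ if there are none.

**Lemma 4.** Suppose that $\sum_j\bar t_j<\infty$. Then $\lambda^{(i)}$ increases to a sequence $\lambda^{(\infty)}$ with finite coordinates, and:

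(a) $\beta(0)\le\varepsilon^2$, $\ \beta(\lambda^{(i)})\le3+2\log i$ for $i\ge1$, and $\gamma(\lambda^{(i)})\le\varepsilon+2i^2$ for $i\ge0$;

(b) almost surely $b_{j,\lambda_j^{(\infty)}}\ge\bar t_j$ for all $j$, and $\mathbb EK(\lambda^{(\infty)})<\infty$;

(c) under the hypothesis of Theorem 1(b), all moments of $R$ are finite, and under that of Theorem 1(c), $\mathbb ER^{78}\le c\varepsilon^5$.

Put $s_0=1$ and $s_i=\varepsilon^2i^{-8}$ for $i\ge1$. Write $F_i=F(\lambda^{(i)})$ and $F_{-1}=0$.

> **Algorithm 1.** To generate $W_z$.
>
> 1. Draw an integer $L\ge0$ with $\mathbb P(L\ge i)=s_i$, and run $L$ steps of the survey.
> 2. Generate the Poisson counts and internal random numbers that determine $T=T(\lambda^{(L)})$.
> 3. With probability $1-(1+T)^{-1/2}$, return $0$.
> 4. Otherwise make these $T$ draws, generate an independent $H_z$, and return
> $$W_z=H_z\sqrt{1+T}\ \sum_{i=0}^L\frac{F_i-F_{i-1}}{s_i}.$$

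**Remark 1.** The infinite collections above are simulated lazily, as in Andrieu, Lee and Livingstone (2020, Section 5). In step 2 one draws the total Poisson count and then allocates it to pairs $(j,l)$. With probability $1-O(\varepsilon^2)$ both $L$ and this count are zero. The algorithm then returns $H_z$, which is just the first draw whenever that draw is positive.

## 4 Moment conditions

For a Borel function $\Psi:\mathbb R\to[0,\infty)$ that is bounded on bounded sets, let
$$\mathcal Q_\Psi=\Big\{Q:\ \operatorname*{ess\,sup}_z\mathbb E\,\Psi\big(Y_z/\varpi(z)\big)<\infty\Big\}.$$
For the impossibility statements we assume that $\mathsf Z$ can be partitioned into infinitely many sets of positive $\nu$-measure. Section 2 shows that some such assumption is needed.

### 4.1 Correctness

**Theorem 2.** There is a rectifier for $\mathcal Q_\Psi$ if and only if $\Psi(x)/|x|\to\infty$ as $|x|\to\infty$. It can then be chosen so that $\operatorname{ess\,sup}_z\mathbb EN_z<\infty$ for every $Q\in\mathcal Q_\Psi$.

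For example, $\Psi(x)=|x|\log(1+|x|)$ gives one algorithm that is correct under a bounded relative moment of any unknown order $p>1$. The case $\Psi(x)=|x|$ shows that a positive lower bound on the average sign $\mathbb EY_z/\mathbb E|Y_z|$ is not enough. Both tails matter: no moment condition on the negative part alone suffices when its bound is unknown.

**Remark 2.** Whatever $\Psi$ is, a rectifier for $\mathcal Q_\Psi$ must sometimes draw at points other than its input, and $C$ must depend on $Q$. This is why Theorem 2 is consistent with Jacob and Thiery (2015). See Appendix B.

### 4.2 Cost and variance

**Theorem 3.** Let $\Psi$ be even, with $\Psi(0)=0$ and $\Psi(x)/x^2$ positive and nondecreasing on $(0,\infty)$. There is an efficient rectifier for $\mathcal Q_\Psi$ if and only if
$$\int_1^\infty\frac{\mathrm dx}{\sqrt{\Psi(x)}}<\infty .$$

For $\Psi(x)=x^2\log^\alpha(e+|x|)$ with $\alpha\ge0$, the condition is $\alpha>2$. For power moments one can also quantify the price of removing the sign. Write $\sigma_p=\operatorname{ess\,sup}_z\|Y_z/\varpi(z)-1\|_p$.

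**Proposition 2.** Run Algorithm 1 with $m_j=2^j$ and $\delta_j=\varepsilon^22^{-j-2}j^{-4}$ for $j\ge1$, replacing each draw by an average of $k$ draws. For every $k\ge1$ this is an efficient rectifier for the families with $\sigma_p<\infty$ for some $p>2$. If $k\ge c_p\sigma_p^2\varepsilon^{-4/p}$, then, counting individual draws,
$$\operatorname*{ess\,sup}_z\mathbb EN_z\le(1+c\varepsilon)k,\qquad v\le(1+c\varepsilon)\Big(1+\frac{\sigma_2^2}k\Big).$$

As in the ordinary pseudo-marginal method, the batch size affects efficiency only. By Proposition 1, a constant multiple of $1+\sigma_p^2$ draws per iteration suffices to match the ideal chain up to a constant factor.

**Remark 3.** If $k$ is too small, $v$ is finite but can be very large, because the survey may take a long time to find the states where the guesses fail. This is inherent. No efficient rectifier for $\mathcal Q_\Psi$ has $v$ bounded by a finite function of the moment bound alone (Appendix B).

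## 5 Beyond unbiased density estimates

### 5.1 The penalty method with unknown noise

Suppose now that a draw at $z$ is an integrable variable $X_z$ with mean $\log\varpi(z)$. Rectifiers are defined as before. Let $\mathcal E_\Psi$ be the class of such families with
$$\operatorname*{ess\,sup}_z\mathbb E\,\Psi\big(X_z-\log\varpi(z)\big)<\infty.$$

**Theorem 4.** Let $\Psi$ be even and nondecreasing on $[0,\infty)$. The following are equivalent:

(a) there is a rectifier for $\mathcal E_\Psi$;

(b) there is an efficient rectifier for $\mathcal E_\Psi$;

(c) $\Psi(x)\ge e^{\theta x}$ for some $\theta>0$ and all large $x$.

**Example 1 (Sub-Gaussian energies).** Suppose that $\mathbb Ee^{s(X_z-\log\varpi(z))}\le e^{s^2\sigma^2/2}$ for all $s$ and $z$, with $\sigma$ unknown. The noise may be asymmetric and unbounded, and may vary with $z$. For each integer $k\ge1$, the proof of Theorem 4 gives an efficient rectifier that is valid for all $\sigma$. If $k\ge\sigma^2$, it uses at most $ck$ draws on average and has $v\le2$. This is the order of cost of the Gaussian penalty method with known variance.

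### 5.2 Biased approximations

**Corollary 1.** Suppose that one can simulate real variables $V_{k,z}$, $k\ge1$, with
$$\operatorname*{ess\,sup}_z\|V_{k,z}/\varpi(z)-1\|_p\le Mk^{-\kappa}$$
for some $M<\infty$, $\kappa>0$ and $p>1$. There is one algorithm, not depending on $M$, $\kappa$ or $p$, that for almost every $z$ makes a finite expected number of calls and returns $W_z\ge0$ with $\mathbb EW_z=C\varpi(z)$, where $C\in(0,\infty)$.

The approximations may be deterministic. The corollary therefore applies to a likelihood computed by a numerical solver with uniform polynomial relative convergence but no computable error bound. Calls with large $k$ may be expensive, and the corollary does not bound their running time.

## References

Andrieu, C., Lee, A. and Livingstone, S. (2020). A general perspective on the Metropolis–Hastings kernel. arXiv:2012.14881.

Andrieu, C. and Roberts, G. O. (2009). The pseudo-marginal approach for efficient Monte Carlo computations. *Ann. Statist.* 37, 697–725.

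Beaumont, M. A. (2003). Estimation of population growth or decline in genetically monitored populations. *Genetics* 164, 1139–1160.

Beskos, A., Papaspiliopoulos, O., Roberts, G. O. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. R. Stat. Soc. B* 68, 333–382.

Bhanot, G. and Kennedy, A. D. (1985). Bosonic lattice gauge theory with noise. *Phys. Lett. B* 157, 70–76.

Ceperley, D. M. and Dewing, M. (1999). The penalty method for random walks with uncertain energies. *J. Chem. Phys.* 110, 9812–9820.

Chen, F., Chewi, S., Daskalakis, C. and Rakhlin, A. (2026). High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.

Deligiannidis, G. and Lee, A. (2018). Which ergodic averages have finite asymptotic variance? *Ann. Appl. Probab.* 28, 2309–2334.

Fearnhead, P., Papaspiliopoulos, O., Roberts, G. O. and Stuart, A. (2010). Random-weight particle filtering of continuous time processes. *J. R. Stat. Soc. B* 72, 497–512.

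Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Fuk, D. Kh. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* 16, 643–660.

Jacob, P. E. and Thiery, A. H. (2015). On nonnegative unbiased estimators. *Ann. Statist.* 43, 769–784.

Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4, 213–219.

Koskela, J., Karvonen, T., Łatuszyński, K. and Spanò, D. (2025). A debiased Bernoulli factory and unbiased estimation of a probability. arXiv:2510.01941.

Lin, L., Liu, K. F. and Sloan, J. (2000). A noisy Monte Carlo algorithm. *Phys. Rev. D* 61, 074505.

Lu, Y., Lee, J. E. and Nicholls, G. K. (2026). Bessel-debiased pseudo-marginal MCMC for generalised Bayesian inference. arXiv:2608.16573.

Lyne, A.-M., Girolami, M., Atchadé, Y., Strathmann, H. and Simpson, D. (2015). On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods. *Statist. Sci.* 30, 443–467.

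McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.* 17, 301–315.

Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* 15, 93–115.

Quiroz, M., Tran, M.-N., Villani, M., Kohn, R. and Dang, K.-D. (2021). The block-Poisson estimator for optimally tuned exact subsampling MCMC. *J. Comput. Graph. Statist.* 30, 877–888.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63, 1026–1043.

Sanderski, I., Gentinetta, G. and Carleo, G. (2026). Unbiased sampling from Boltzmann distributions with noisy energies. arXiv:2609.01204.

Sherlock, C. (2024). Variance bounds and robust tuning for pseudo-marginal Metropolis–Hastings algorithms. arXiv:2411.10785.

Vats, D., Gonçalves, F. B., Łatuszyński, K. and Roberts, G. O. (2022). Efficient Bernoulli factory Markov chain Monte Carlo for intractable posteriors. *Biometrika* 109, 369–385.

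## Appendix A. Proofs

**Proof of Lemma 1.** We use two facts from Feller (1971, Sections XII.2 and XII.7). A walk with positive mean has $\mathbb E\tau_z<\infty$, and for $0<s<1$,
$$1-\mathbb Es^{\tau_z}=\exp\Big\{-\sum_n\frac{s^n}n\mathbb P_z(S_n>0)\Big\}.$$
Divide by $1-s=\exp\{-\sum_ns^n/n\}$ and let $s\uparrow1$ to obtain $\mathbb E\tau_z=e^{t(z)}$. Wald's identity gives $\mathbb EH_z$.

Since $S_{\tau_z-1}\le0$, the positive number $H_z$ is at most the last increment. Hence $H_z^2$ is at most the sum of the first $\tau_z$ squared increments, and Wald's identity gives the last claim. ∎

**Proof of Proposition 1.** The marginal of $\tilde\pi$ is $\pi$ because $\mathbb EW_z=C\varpi(z)$. The stationary measure of accepted moves has density proportional to $wq(z,z')\wedge w'q(z',z)$ with respect to $\nu(\mathrm dz)Q_z^+(\mathrm dw)\nu(\mathrm dz')Q_{z'}^+(\mathrm dw')$. It is invariant under $\phi$, which gives reversibility.

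Rescale the weights to have mean one. For $g\in L^2(\tilde\pi)$ put $\bar g(z)=\mathbb E[W_zg(z,W_z)]$, which is in $L^2(\pi)$ by Jensen's inequality. Let $W,W'$ be independent weights at $z,z'$, and let $d=g(z,W)-g(z',W')$. By Cauchy–Schwarz,
$$\{\bar g(z)-\bar g(z')\}^2=(\mathbb E[WW'd])^2\le\mathbb E[WW'(W\vee W')]\,\mathbb E[(W\wedge W')d^2]\le2v\,\mathbb E[(W\wedge W')d^2].$$
Since $w\wedge rw'\ge(1\wedge r)(w\wedge w')$, the Dirichlet forms satisfy $\mathscr D_P(\bar g)\le2v\,\mathscr D_{\tilde P}(g)$. Also $\tilde\pi(fg)=\pi(f\bar g)$. The claim follows by applying to both kernels the variational formula
$$\operatorname{var}(f,P)+\pi(f^2)=\sup_g\{4\pi(fg)-2\mathscr D_P(g)\}$$
and rescaling $\bar g$ by $2v$. ∎

**Proof of Lemma 2.** For each $n\in B_j$, simulate a $\operatorname{Poisson}(1/(nb))$ number of independent copies of $S_n$. Set $\zeta=1$ if all of them are positive, and $\zeta=0$ otherwise. This coin has success probability $\rho=e^{-t_j(z)/b}$. Its number of draws is fixed by the Poisson counts and has mean $|B_j|/b\le m_j/b$.

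Define $h(x)=\frac34+\frac15\log x$ on $[e^{-1},1]$, and extend it to $[0,e^{-1}]$ by its second-order Taylor polynomial at $e^{-1}$. Then $h\in C^2[0,1]$, $\frac14\le h\le\frac34$ and $|h''|\le e^2/5<\frac32$.

Let $\bar\zeta_r$ be the average of the first $2^r$ coins of an independent sequence. For $r\ge2$ set
$$\Delta_r=h(\bar\zeta_r)-\mathbb E[h(\bar\zeta_{r-1})\mid\bar\zeta_r].$$
The conditional law is a rescaled hypergeometric law that does not involve $\rho$, so $\Delta_r$ can be computed. This law has mean $\bar\zeta_r$ and variance $\bar\zeta_r(1-\bar\zeta_r)/(2^r-1)\le2^{-r-1}$. Taylor's theorem gives $|\Delta_r|\le\frac38\,2^{-r}$.

Draw $J$ independently with $\mathbb P(J=r)=2^{1-r}$ for $r\ge2$, and return
$$G=1+h(\bar\zeta_1)+2^{J-1}\Delta_J .$$
The last term is at most $3/16$ in absolute value, so $G\in[1,2]$. The expectations telescope:
$$\mathbb EG=1+\lim_r\mathbb Eh(\bar\zeta_r)=1+h(\rho).$$
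If $t_j(z)\le b$, then $\rho\ge e^{-1}$ and this is the stated value. Finally, $2^J$ coins are used, so Jensen's inequality given $J$ yields
$$\mathbb E\sqrt T\le\mathbb E[2^{J/2}]\sqrt{m_j/b}=(2+\sqrt2)\sqrt{m_j/b}.\qquad∎$$

**Proof of Lemma 3.** The count $A(\lambda)$ is Poisson with mean at most $10\beta(\lambda)$, so it is finite. Raising $\lambda_j$ replaces factors in $[1,2]$ by $2$ and adds factors that are at least $1$. This proves monotonicity, and the bounds on $F$ are immediate.

For (a), a product of a $\operatorname{Poisson}(x)$ number of independent copies of $G$ has mean $e^{x(\mathbb EG-1)}$. Write $b=b_{j,\lambda_j}$, so that $\sum_{l<\lambda_j}b_{j,l}=b-\delta_j$. The $j$th factor of (2) then has mean
$$\exp\{5(b-\delta_j)+\tfrac{15}4b-t_j(z)\}.$$
Multiply over $j$, using independence and monotone convergence.

For (b), $\sqrt{T(\lambda)}$ is at most the sum $U$ of the square roots of the individual costs. By Lemma 2,
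$$\mathbb EU\le\sum_j\sum_{l\le\lambda_j}5(2+\sqrt2)\sqrt{m_jb_{j,l}}\le5(2+\sqrt2)^2\gamma(\lambda)\le60\gamma(\lambda).$$
If $A\sim\operatorname{Poisson}(x)$, then $\mathbb E4^A=e^{3x}$ and $\mathbb E[A4^A]=4xe^{3x}$. Therefore
$$\mathbb E[4^{A(\lambda)}(1+U)]=e^{3\mathbb EA(\lambda)}(1+4\mathbb EU),$$
which gives the second inequality. ∎

**Proof of Lemma 4.** Put $a_j=\sum_{n\in B_j}1/n$, so that $u_{i,j}\le a_j$. Since successive guesses double,
$$b_{j,\lambda_j^{(i)}}\le\delta_j+2\max\big(\{0\}\cup\{u_{i',j}:m_j\le i'\le i\}\big)\le\delta_j+2a_j\mathbb I\{m_j\le i\}. \tag{3}$$
Hence the limits are finite. There are at most $i$ blocks with $m_j\le i$, and their $a_j$ sum to at most $1+\log i\le i$. Together with (1), this proves (a).

Given $Z_i$, the average defining $u_{i,j}$ has mean $t_j(Z_i)$ and terms in $[0,i]$. By Hoeffding's inequality, a deviation larger than $1/i$ in either specified direction has probability at most $e^{-2i/\varepsilon}$. We draw two conclusions.

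First, call step $i$ *misleading* if $u_{i,j}>\bar t_j$ for some $j$. This has probability at most $ie^{-2i/\varepsilon}$. Almost surely there is a last misleading step $I$, where $I=0$ if there are none, and
$$\mathbb P(I=i)\le ie^{-2i/\varepsilon},\qquad i\ge1. \tag{4}$$

Second, fix $j$ and $x<x'<\bar t_j$. Then $\nu(t_j>x')>0$, and $\mathbb P(u_{i,j}>x)\ge\nu(t_j>x')/2$ for all large $i$. The variables $u_{i,j}$ from different steps are independent. Hence the first step at which $u_{i,j}>x$ has a geometrically decaying tail.

Letting $x\uparrow\bar t_j$ along a sequence proves the first part of (b). If $m_j>I$, then $u_{i,j}\le\bar t_j$ for every $i\ge m_j$. So (3) gives
$$\beta(\lambda^{(\infty)})\le\varepsilon^2+2\sum_j\bar t_j+2\sum_{n\le I}\frac1n .$$
Thus $K(\lambda^{(\infty)})$ is bounded by a polynomial in $I$, and is integrable by (4).

For (c), consider one of the finitely many $j$ with $\bar t_j>\delta_j$. Let $b_j^*$ be the least $b_{j,l}$ that is at least $\bar t_j$. Then $b_j^*/2<\bar t_j$, so the first step $R_j$ with $u_{i,j}>b_j^*/2$ has a geometrically decaying tail. After this step the guess for block $j$ is at least $\bar t_j$.

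It follows that $R\le I\vee\max_jR_j$, which has all moments. If there are no such $j$, then $R\le I$, and (4) gives
$$\mathbb ER^{78}\le e^{-1/\varepsilon}\sum_ii^{79}e^{-i}\le c\varepsilon^5.\qquad∎$$

**Proof of Theorem 1.** Fix $z$ with $t_j(z)\le\bar t_j$ for all $j$, which holds almost everywhere. Realize independently the infinite survey, $L$, the variables in (2), $H_z$, and a uniform variable for step 3. By Lemma 3, $W_z\ge0$.

Integrating out step 3 cancels the factor $\sqrt{1+T}$. Since $L$ is independent of $(F_i)$, Tonelli's theorem gives
$$\mathbb EW_z=\mathbb EH_z\sum_{i\ge0}\mathbb E(F_i-F_{i-1})=\mathbb EH_z\ \mathbb E\lim_iF_i .$$
By Lemmas 3 and 4, $A(\lambda^{(\infty)})<\infty$ almost surely. So only finitely many blocks ever contribute a factor different from one, and each of their levels is eventually constant. Hence $\lim_iF_i=F(\lambda^{(\infty)})$.

Condition on the survey and apply Lemmas 3(a) and 4(b), followed by Lemma 1. This gives
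$$\mathbb EW_z=\varpi(z)e^{t(z)}\cdot e^{-t(z)}\,\mathbb EK(\lambda^{(\infty)}).$$
The survey does not involve $z$, so $C=\mathbb EK(\lambda^{(\infty)})\in[1,\infty)$ is the required constant.

We next count draws. The survey uses on average at most $\sum_{i\ge1}s_i\,2i^6/\varepsilon\le4\varepsilon$. By Lemmas 3(b) and 4(a), the factors use on average
$$\mathbb E\big[T/\sqrt{1+T}\big]\le60(\varepsilon+2\mathbb EL^2)\le c\varepsilon.$$
The variable $H_z$ uses on average at most $e^{t(z)}$. This proves (a).

Suppose now that $R<\infty$ almost surely. The sum in step 4 is at most $F_R/s_R$, and $T\le T(\lambda^{(R)})$. Integrating out step 3 turns the factor $1+T$ in $W_z^2$ into $\sqrt{1+T}$. Conditioning on the survey and using Lemma 3(b), we obtain
$$\mathbb EW_z^2\le\mathbb EH_z^2\ \mathbb E\Big[s_R^{-2}e^{30\beta(\lambda^{(R)})}\{1+240\gamma(\lambda^{(R)})\}\Big].$$
By Lemma 4(a), the expression in square brackets is at most $1+c\varepsilon$ when $R=0$, and at most $c\varepsilon^{-4}R^{16+60+2}$ otherwise. By Lemma 1 we may therefore take
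$$D=e^{\sum_j\bar t_j}\big(1+c\varepsilon+c\varepsilon^{-4}\mathbb ER^{78}\big).$$
Lemma 4(c) gives (b). It also gives (c), since in that case $\sum_j\bar t_j\le\varepsilon^2$. ∎

**Proof of sufficiency in Theorem 2.** Let $\eta(x)=\sup_{|y|\ge x}|y|/\Psi(y)$, which tends to zero as $x\to\infty$. Choose increasing integers $m_j$ with
$$\eta(\sqrt{m_j})+m_j^{-1/2}\le2^{-j},$$
and put $\delta_j=\varepsilon^24^{-j}/m_j$. These choices satisfy (1) and do not depend on $Q$.

Let $X=Y_z/\varpi(z)$, with $\mathbb E\Psi(X)\le M$. Then $\mathbb E[|X|;|X|\ge x]\le M\eta(x)$ for large $x$. In particular $\mathbb E|X|\le M'$, where $M'$ depends only on $M$ and $\Psi$.

Once $M\eta(n)\le\frac12$, the variable $X\mathbb I\{|X|\le n\}$ has mean at least $\frac12$. Chebyshev's inequality then gives
$$\mathbb P_z(S_n\le0)\le n\,\mathbb P(|X|>n)+\frac4n\,\mathbb E[X^2;|X|\le n].$$
Since $\sum_{n\ge x}n^{-2}\le2/x$ for $x\ge1$, it follows that for all large $m$, uniformly in $z$,
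$$\sum_{n>m}\frac{\mathbb P_z(S_n\le0)}n\le\mathbb E[|X|;|X|>m]+8\,\mathbb E\frac{X^2}{m\vee|X|}\le9M\eta(\sqrt m)+\frac{8M'}{\sqrt m}.$$
The last step splits the expectation at $|X|=\sqrt m$. Thus $\bar t_{j+1}\le(9M+8M')2^{-j}$ for large $j$. Each $\bar t_j$ is finite, so Theorem 1(a) applies. ∎

**Proof of sufficiency in Theorem 3.** We use the truncation argument of Fuk and Nagaev (1971). With $X$ and $M$ as above, $\mathbb EX^2\le V:=1+M/\Psi(1)$.

For $n\ge2$ put $u=n/2$, $X'=X\vee(-u)$ and $s=(\log n)/u$. Then $\mathbb EX'\ge1$ and $\mathbb EX'^2\le V$. Since $(e^y-1-y)/y^2$ is increasing,
$$\mathbb Ee^{-sX'}\le1-s+Ve^{su}/u^2\le\exp(-s+4V/n).$$
A union bound and Markov's inequality give
$$\mathbb P_z(S_n\le0)\le\frac{Mn}{\Psi(n/2)}+\frac{e^{4V}}{n^2}.$$

Take $m_j=2^j$ for $j\ge1$. Then $\bar t_j=O(d_j)$, where $d_j=2^j/\Psi(2^{j-2})+4^{-j}$. By Cauchy condensation, the integral condition implies $\sum_j\sqrt{2^jd_j}<\infty$. A convergent positive series remains convergent after multiplication by a sequence tending to infinity slowly enough. We can therefore choose $\delta_j$, depending only on $\Psi$ and $\varepsilon$, such that (1) holds and $\delta_j/d_j\to\infty$. Parts (a) and (b) of Theorem 1 apply to every $Q\in\mathcal Q_\Psi$. ∎

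**Proof of Proposition 2.** Condition (1) holds because $\sum_jj^{-2}<2$. The Marcinkiewicz–Zygmund inequality gives
$$\mathbb P_z(S_{kn}\le0)\le\mathbb E\Big|\frac{S_{kn}}{kn\varpi(z)}-1\Big|^p\le c_p\Big(\frac{\sigma_p^2}{kn}\Big)^{p/2}.$$
For the averaged family, therefore, $\bar t_j\le c_p(\sigma_p^2/k)^{p/2}2^{-jp/2}$. Since $p>2$, this is at most $\delta_j$ for all large $j$. It is at most $\delta_j$ for all $j$ under the stated condition on $k$. The averaged estimate has relative second moment at most $1+\sigma_2^2/k$. Apply Theorem 1, recalling that $C\ge1$. ∎

**Proof of (c) ⇒ (b) in Theorem 4, and of Example 1.** Write $\ell=\log\varpi(z)$. Let $X_0,X_1,\dots$ be independent averages of $k$ draws at $z$, and let $J$ be independent of them with $\mathbb P(J\ge r)=2^{-r}$ for $r\ge0$. Put
$$Y_z=e^{X_0}\sum_{r=0}^J\frac{2^r}{r!}\prod_{i=1}^r(X_i-X_0).$$
This uses $2k$ draws on average.

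Let $d=\|X_0-\ell\|_3$. Given $X_0$, the $L^3$ norms of the terms sum to at most $\exp\{X_0+2|X_0-\ell|+2d\}$. We may thus take conditional expectations term by term, and we find
$$\mathbb E[Y_z\mid X_0]=e^{X_0}e^{\ell-X_0}=\varpi(z),\qquad\mathbb E|Y_z/\varpi(z)|^3\le e^{6d}\,\mathbb Ee^{9|X_0-\ell|}. \tag{5}$$

Under (c), choose $k\ge9/\theta$. By independence, $\mathbb Ee^{9|X_0-\ell|}\le(\mathbb Ee^{\theta|X_z-\ell|})^k$, which is essentially bounded in $z$. So $\sigma_3<\infty$ for the family $Y_z$, and Proposition 2 gives an efficient rectifier. By Wald's identity, passing from copies of $Y$ to individual draws multiplies the expected cost by $2k$.

In Example 1, the right side of (5) is bounded in $z$ for every $k$ and $\sigma$, and is bounded by an absolute constant when $k\ge\sigma^2$. Apply Proposition 2 to averages of a sufficiently large absolute number of copies of $Y_z$, with a sufficiently small absolute $\varepsilon$. This gives $v\le2$ at cost at most $ck$ whenever $k\ge\sigma^2$. ∎

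**Proof of Corollary 1.** Put $k_j=2^{j^2}$, draw $J$ with $\mathbb P(J=j)=2^{-j}$ for $j\ge1$, and set
$$Y_z=V_{k_0,z}+2^J(V_{k_J,z}-V_{k_{J-1},z}).$$
Then $\|Y_z/\varpi(z)\|_p\le1+M+2M\sum_{j\ge1}2^{j-\kappa(j-1)^2}<\infty$, and the expectations telescope to $\varpi(z)$. Apply Theorem 2 with $\Psi(x)=|x|\log(1+|x|)$. ∎

## Appendix B. Impossibility proofs

### B.1 Perturbing one cell

Suppose that a rectifier exists for the class under consideration. Partition $\mathsf Z$ into cells $\mathsf Z_0,\mathsf Z_1,\dots$ of positive measure. We use only families that are constant on cells and have $\varpi\le1$. Write $Q_m$ for the law on cell $m$. Write $W_m$ and $N_m$ for the output and cost when the input is drawn from $\nu(\cdot\mid\mathsf Z_m)$.

Call a cell *clean* if its law is $\boldsymbol\delta_1$, or $\boldsymbol\delta_0$ in the setting of Theorem 4. Then $\mathbb EW_m=C$ for every clean cell. Call a family *simple* if all its laws have finite support, cell $0$ is clean, and all but finitely many cells are clean. Every simple family belongs to the class. Let $\mathcal S_M$ be the set of simple families whose $\Psi$-moment is at most $M$ in every cell. Primes refer to a perturbed family.

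Suppose that $Q'$ differs from $Q$ only in that $Q'_m=(1-\theta)Q_m+\theta\Lambda$, for some law $\Lambda$. Realize each draw in cell $m$ by first choosing a mixture component, and let $\mathcal A$ be the event that $\Lambda$ is never chosen. For a run from any cell, let $N^{[m]}\le N$ be its number of draws in cell $m$. Coupling the two runs gives, for $g\ge0$,
$$\mathbb E'[g(W);\mathcal A]=\mathbb E\big[g(W)(1-\theta)^{N^{[m]}}\big]\ge\mathbb E\big[g(W)(1-\theta)^N\big]. \tag{6}$$

**Lemma 5.** Fix $r\in\{1,2\}$ and $M$ with $\mathcal S_M\neq\emptyset$. Suppose that, for every $Q\in\mathcal S_M$ and every $n$, one can make $\mathbb E'W_0^r$ arbitrarily large with $Q'\in\mathcal S_M$ equal to $Q$ on cells $0,\dots,n$. Then some family in the class has $\mathbb EW_0^r=\infty$.

*Proof.* A run visits finitely many cells. By the hypothesis and monotone convergence, we can successively choose $Q^{(i)}\in\mathcal S_M$ and $n_i>n_{i-1}$ such that $Q^{(i)}$ agrees with $Q^{(i-1)}$ up to cell $n_{i-1}$ and
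$$\mathbb E^{(i)}[W_0^r;\text{ no cell beyond }n_i\text{ is queried}]>i .$$
The left side depends only on cells $0,\dots,n_i$. The cellwise limit of the $Q^{(i)}$ has moments at most $M$ and satisfies all these inequalities. ∎

The conclusion contradicts $C<\infty$ when $r=1$, and efficiency when $r=2$. In each proof below we verify the hypothesis, starting from $Q\in\mathcal S_M$ and a clean cell $m>n$.

### B.2 Proofs

**Proof of necessity in Theorem 2.** If $\Psi$ is not superlinear, there is $B<\infty$ such that either $\Psi(-x)\le Bx$ along a sequence $x\to\infty$, or $\Psi(x)\le Bx$ along such a sequence. Take $M=B+\sup_{[-2,2]}\Psi$, and let $x$ run along this sequence.

In the first case put
$$Q'_m=(1-\theta)\boldsymbol\delta_1+\theta\boldsymbol\delta_{-x/2},\qquad\theta=\frac1{x+2}. \tag{7}$$
This law has mean $\frac12$ and relative values $2$ and $-x$, so $Q'\in\mathcal S_M$. By (6),
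$$C'/2\ge\mathbb E[W_m(1-\theta)^{N_m}]\longrightarrow C\qquad(x\to\infty).$$
Hence $C'\ge\frac32C$ for large $x$. Repeating this in further cells makes $\mathbb E'W_0=C'$ arbitrarily large.

In the second case first put $Q'_m=\frac12\boldsymbol\delta_1+\frac12\boldsymbol\delta_{2y-1}$, which has mean $y\in(0,\frac12)$. This family is simple, although it need not lie in $\mathcal S_M$. By (6), $C'y\ge\mathbb E[W_m2^{-N_m}]>0$. So $C'$ is as large as we wish when $y$ is small. Now put
$$Q''_m=(1-\theta)Q'_m+\theta\boldsymbol\delta_x,\qquad\theta=\frac{1-y}{x-y}\le\frac1x .$$
This law has mean $1$, and $Q''\in\mathcal S_M$. Applying (6) to the run from cell $0$ gives $\mathbb E''W_0\ge\mathbb E'[W_0(1-\theta)^{N_0}]$, which tends to $C'$ as $x\to\infty$.

In both cases Lemma 5 applies with $r=1$. ∎

**Proof of necessity in Theorem 3.** Suppose that the integral diverges and that the rectifier is efficient. Take $M=\Psi(2)+1$. For the given $Q\in\mathcal S_M$, Cauchy–Schwarz gives $B<\infty$ with $\mathbb E[W_m\sqrt{N_m}]\le B$ for all $m$.

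For $N>0$ let $x_*=\sup\{x>0:\Psi(x)\le N\}\in(0,\infty)$. Since $\sqrt{\Psi(x)}/x$ is nondecreasing, it is at most $\sqrt N/x_*$ for $x<x_*$ and at least $\sqrt N/x_*$ for $x>x_*$. Splitting at $x_*$ gives
$$\int_0^\infty\Big(\sqrt{\Psi(x)}\wedge\frac N{\sqrt{\Psi(x)}}\Big)\frac{\mathrm dx}x\le2\sqrt N .$$
Consequently the functions
$$g_m(x)=\frac{\Psi(x)}x\,\mathbb E\Big[W_m\Big(1\wedge\frac{N_m}{\Psi(x)}\Big)\Big]$$
satisfy $\int_0^\infty g_m\Psi^{-1/2}\le2B$.

Choose $x_0$ such that $(1+x/2)/\Psi(x)\le\frac12$ for $x\ge x_0$. Then choose $x_1$ with $\int_{x_0}^{x_1}\Psi^{-1/2}>8B/C$. Neither choice depends on $m$. For each clean $m>n$ there is $x\in[x_0,x_1]$ with $g_m(x)\le C/4$. Put
$$\theta=\frac1{\Psi(x)},\qquad\Delta=\theta\Big(1+\frac x2\Big),\qquad Q'_m=(1-\theta)\boldsymbol\delta_1+\theta\boldsymbol\delta_{-x/2}.$$
The new mean is $1-\Delta\ge\frac12$, so $Q'\in\mathcal S_M$. By (6),
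$$C'(1-\Delta)\ge C-\mathbb E[W_m(1\wedge\theta N_m)]\ge C-\tfrac14Cx\theta\ge C(1-\Delta/2).$$
Therefore $C'-C\ge C\Delta/2\ge Cx\theta/4$.

Now consider the run from cell $0$, and let $d_m$ be its expected number of draws in cell $m$ under $Q$. The equality in (6) gives $\mathbb E'[W_0;\mathcal A]\le C$ and $\mathbb P'(\mathcal A^{\mathrm c})\le\theta d_m$. Since $\mathbb E'W_0=C'\ge C$, Cauchy–Schwarz yields
$$\theta d_m\,\mathbb E'W_0^2\ge(C'-C)^2 . \tag{8}$$
Hence
$$d_m\,\mathbb E'W_0^2\ge\frac{C^2x^2}{16\Psi(x)}\ge\frac{C^2x_1^2}{16\Psi(x_1)}>0 .$$
But $\sum_md_m=\mathbb EN_0<\infty$, so $d_m\to0$. Taking $m$ large verifies the hypothesis of Lemma 5 with $r=2$. ∎

**Proof of (a) ⇒ (c) in Theorem 4.** If (c) fails, there is a sequence $x\to\infty$ along which $\omega:=1/(1+x+\Psi(x))=e^{-o(x)}$. Take $M=1+\Psi(1)$ and
$$Q'_m=\omega\boldsymbol\delta_0+(1-\omega)\boldsymbol\delta_{-x/(1-\omega)}.$$
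This law has mean $-x$. The deviation from the mean equals $x$ with probability $\omega$, and otherwise has absolute value $x\omega/(1-\omega)\le1$. Thus $Q'\in\mathcal S_M$.

Choose $n'$ with $\mathbb E[W_m;N_m\le n']\ge C/2$. By (6),
$$C'e^{-x}\ge\tfrac12C\omega^{n'}=e^{-o(x)}.$$
So $C'\to\infty$, and Lemma 5 applies with $r=1$. As (b) ⇒ (a) is immediate, this completes the proof of Theorem 4. ∎

**Proof of Remarks 2 and 3.** Start from the family in which every cell is clean, and apply (7) in a cell $m\ge1$. The resulting family is simple, so it belongs to $\mathcal Q_\Psi$ for every $\Psi$. For large $x$ we have $C'\ge\frac32C$. An algorithm drawing only at its input would instead have $C'=\mathbb E'W_0=\mathbb EW_0=C$. This proves Remark 2.

If the rectifier is efficient, then $\mathbb E[W_m(1\wedge\theta N_m)]\le B\sqrt\theta$ uniformly in $m$, with $B$ as in the proof of Theorem 3. One value of $x$ therefore works for all $m$, and the perturbed families share one moment bound. By (8), $\mathbb E'W_0^2/C'^2\ge1/(9\theta d_m)$, which is unbounded as $m\to\infty$. This proves Remark 3. ∎

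**Remark 4.** The impossibility parts of Theorems 2 and 4 also cover any exact sampler whose output consists of i.i.d. tours of finite mean length, each generated by an algorithm in the sense of Section 1.3. The number of visits to $\mathsf Z_m$ in one tour, divided by $\nu(\mathsf Z_m)$, is nonnegative and has mean proportional to the value of $\varpi$ on that cell. Those proofs use nothing more about $W_m$.
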